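# The Regularization Method with Lipschitzian Resolvents: The Critical Constant Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an operator in a Hilbert space, not necessarily monotone, whose resolvents $J_c$ are single-valued and everywhere defined for large $c$. Let $L(T)$ be their asymptotic Lipschitz constant on bounded sets. If $L(T)<2$, then $T$ has a zero exactly when its regularization curve is bounded. This fails for an operator with $L(T)=2$. For strong convergence of the curve, given that a zero exists, the critical constant is $1$. As a consequence, the Browder–Minty surjectivity theorem extends to coercive Lipschitz maps that turn increments through at most a fixed angle below $150^\circ$, and it fails for every bound above $150^\circ$.

**Mathematics Subject Classification.** 47H05, 47H10, 47J25

**Key words:** demiclosedness, nonmonotone operator, proximal point algorithm, regularization method, resolvent identity, sunny retraction

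## 1. Introduction

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, and $T$ is a possibly multivalued operator in $H$ with graph $G(T)$ and zero set $S=T^{-1}(0)$. Its resolvents are $J_c=J_c^T=(I+cT)^{-1}$, $c>0$.

For maximal monotone $T$, Xu [14] regularized the proximal point algorithm of Rockafellar [13] by the iteration

$$x^{k+1}=J_{c_k}\big((1-t_k)x^k+t_ku+e^k\big),\tag{1.1}$$

which includes the prox-Tikhonov method of Lehdili and Moudafi [8]. The iteration is modelled on the *regularization curve* with anchor $u$:

$$v_t=J_c((1-t)v_t+tu),\qquad\text{that is,}\qquad v_t=J_{c/t}u.\tag{1.2}$$

Two classical facts about this curve justify the method [4, 12, 14].

(A) If $S\ne\emptyset$, then $v_t$ converges strongly, as $t\to0$, to the point of $S$ nearest to $u$.

(B) $S\neq\emptyset$ if and only if $v_t$ remains bounded as $t\to0$.

The analysis in [14] is organized around two properties of the resolvents: they satisfy the resolvent identity, and they are nonexpansive. The first is algebraic and needs no monotonicity. For linear operators the second is not needed for convergence either, since any uniform bound on $\|J_c\|$ makes $v_t$ converge [15, Section VIII.4]. This suggests a question. *How large may the Lipschitz constant of nonlinear resolvents be before* (A) *and* (B) *fail?*

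We assume from now on that $J_c$ is single-valued and defined on all of $H$ for all sufficiently large $c$. We define $v_t$, for small $t$, by the second formula in (1.2), and we put

$$L(T)=\sup_{\rho>0}\ \limsup_{c\to\infty}\ \operatorname{Lip}\big(J_c|_{\rho B}\big).\tag{1.3}$$

Maximal monotone operators satisfy $L(T)\le1$, as do the maximal cohypomonotone operators of [5].

The two statements turn out to have different thresholds. Statement (A) holds if $L(T)\le1$, and for no larger bound (Theorem 3.1 and Example 4.1). This part is elementary. Our main result is that **(B) holds whenever $L(T)<2$, and can fail when $L(T)=2$** (Theorems 3.3 and 4.3). It yields a surjectivity theorem for coercive Lipschitz maps $F:H\to H$ satisfying

$$\langle Fx-Fy,x-y\rangle\ge-\delta\,\|Fx-Fy\|\,\|x-y\|,\qquad x,y\in H.\tag{1.4}$$

The Browder–Minty theorem [2] covers $\delta=0$. We prove surjectivity for $\delta<\sqrt3/2$ and disprove it for $\delta>\sqrt3/2$.

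Kovalev and Onninen [7] used the infinitesimal form of (1.4), and the resolvent bound it implies, to invert Sobolev maps in $\mathbb R^n$. There every $\delta<1$ is allowed; our threshold is an infinite-dimensional phenomenon. Angle conditions also occur in the study of nonmonotone circuits [11]. For surjectivity and proximal iterations under other relaxations of monotonicity, see [3].

The closest results we know concern maps whose *iterates* share a Lipschitz constant on a bounded closed convex subset of $H$. Lifshitz [9] obtained fixed points below $\sqrt2$, and Baillon [1] gave a counterexample at $\pi/2$ (see [6, Chapter 16]). Recently $\pi/2$ was shown to be the exact threshold [10, 16]. Resolvents do not form a semigroup, so these theorems do not apply here. Our existence proof, like those in [10, 16], rests on an estimate for a Lipschitz curve. We pass beyond $\pi/2$ by letting the resolvent parameter vary along the curve.

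## 2. Preliminaries

We use the resolvent identity in the following form: $x=J_c(x+cy)$ for all $(x,y)\in G(T)$ and all large $c$. Thus, given $L>L(T)$ and $\rho>0$, there is $c_0$ such that

$$\|x-\tilde x\|\le L\|x-\tilde x+c(y-\tilde y)\|\tag{2.1}$$

whenever $c\ge c_0$, $(x,y),(\tilde x,\tilde y)\in G(T)$, and $x+cy,\ \tilde x+c\tilde y\in\rho B$.

An *approximate zero sequence* is a bounded sequence $\{x_n\}$ for which there are $y_n\in Tx_n$ with $y_n\to0$. Put

$$r(u)=\sup_{\varepsilon>0}\ \inf\{\|x-u\|:(x,y)\in G(T),\ \|y\|\le\varepsilon\}\in[0,\infty].$$

Every approximate zero sequence satisfies $r(u)\le\liminf\|x_n-u\|$. If $r(u)<\infty$, some such sequence has $\|x_n-u\|\to r(u)$. Also, $r(u)\le r(\tilde u)+\|u-\tilde u\|$ and $r(u)\le\operatorname{dist}(u,S)$.

**LEMMA 2.1.** *Let $L(T)<L<\infty$ and $u\in H$.*

(i) *If $\{x_n\}$ is an approximate zero sequence, then for all large $c$,*
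$$\limsup_n\|J_cu-x_n\|\le L\limsup_n\|u-x_n\|.$$

(ii) *$r(u)=0$ if and only if $u\in S$.*

(iii) *$r(u)\le\liminf_{c\to\infty}\|J_cu-u\|\le\limsup_{c\to\infty}\|J_cu-u\|\le(1+L)r(u)$.*

*Proof.* Take $\rho>\|u\|+\sup\|x_n\|$. For fixed $c\ge c_0$ and large $n$, (2.1) gives $\|J_cu-x_n\|\le L\|u-x_n-cy_n\|$. This proves (i).

Choosing $\|x_n-u\|\to r(u)$ in (i) gives the last inequality of (iii). If $r(u)=0$, it also gives $J_cu=u$, whence (ii). The first inequality of (iii) holds because $(u-J_cu)/c\in TJ_cu$. □

The next lemma is the usual asymptotic centre estimate. It improves on the trivial bound $r(z)\le R$ only when $L<\sqrt2$.

**LEMMA 2.2.** *Let $\max\{L(T),1\}\le L<\infty$. If an approximate zero sequence satisfies $x_n\rightharpoonup z$ and $\|x_n-z\|\to R$, then $r(z)\le\sqrt{L^2-1}\,R$.*

*Proof.* We have $\|J_cz-x_n\|^2\to\|J_cz-z\|^2+R^2$. Apply Lemma 2.1(i) and (iii) with any constant larger than $L$, and let that constant decrease to $L$. □

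The last lemma is needed only in Section 4. We write $N_B$ for the normal cone of $B$ and $\operatorname{Sgn}$ for the subdifferential of the norm.

**LEMMA 2.3.** *For $w\in H$, $\|b\|=1$ and $\mu\ge0$, let $\pi(w,b,\mu)$ be the minimizer of $\frac12\|a-w\|^2+\mu\|a-b\|$ over $a\in B$. Equivalently, it is the unique solution $a$ of*

$$w-a\in N_B(a)+\mu\operatorname{Sgn}(a-b).\tag{2.2}$$

*Then $\pi$ is nonexpansive in each of its three variables.*

*Proof.* As a function of $w$, it is a proximal map. If $\zeta\in\operatorname{Sgn}(a-b)$ realizes (2.2), then $\|\zeta\|\le1$ and $a=\pi(w+(\tilde\mu-\mu)\zeta,b,\tilde\mu)$. This settles the dependence on $\mu$.

Now let $a=\pi(w,b,\mu)$ and $\tilde a=\pi(w,\tilde b,\mu)$. Write $w=\nu a+g=\tilde\nu\tilde a+\tilde g$, where $g\in\mu\operatorname{Sgn}(a-b)$, $\tilde g\in\mu\operatorname{Sgn}(\tilde a-\tilde b)$, and $\nu,\tilde\nu\ge1$. Here $\nu>1$ forces $\|a\|=1$. By symmetry, assume $\nu\ge\tilde\nu$.

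Put $m=\nu a-\tilde\nu\tilde a=\tilde g-g$. Since $g$ maximizes $\langle\cdot,a-b\rangle$ on $\mu B$, and similarly for $\tilde g$,

$$\langle m,a-b\rangle\le0\le\langle m,\tilde a-\tilde b\rangle.\tag{2.3}$$

If $\nu=\tilde\nu$, this gives $\|a-\tilde a\|^2\le\langle a-\tilde a,b-\tilde b\rangle$, as required.

If $\nu>\tilde\nu$, then $\|a\|=1$ and $m\ne0$. Write $z_1=\langle z,m\rangle/\|m\|$, and let $z^\perp$ be the component of $z$ orthogonal to $m$. Since $m=\tilde\nu(a-\tilde a)+(\nu-\tilde\nu)a$, we have $\langle m,a-\tilde a\rangle\ge0$. Together with (2.3), this gives $\tilde b_1\le\tilde a_1\le a_1\le b_1$. Moreover $\tilde a^\perp=(\nu/\tilde\nu)a^\perp$, so

$$\|\tilde a^\perp-a^\perp\|=\|\tilde a^\perp\|-\|a^\perp\|\le\sqrt{1-\tilde a_1^2}-\sqrt{1-a_1^2}.$$

Let $\Gamma(s)=(s,\sqrt{1-s^2})$. Comparing nested chords of this semicircle, we obtain

$$\|a-\tilde a\|\le|\Gamma(a_1)-\Gamma(\tilde a_1)|\le|\Gamma(b_1)-\Gamma(\tilde b_1)|\le\|b-\tilde b\|.\qquad\square$$

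## 3. The Regularization Curve

We begin with statement (A).

**THEOREM 3.1.** *Assume $L(T)\le1$ and $S\ne\emptyset$. Then each $u\in H$ has a unique nearest point in $S$, and $v_t$ converges strongly to it as $t\to0$.*

*Proof.* Let $\lambda_n\to\infty$ and $x_n=J_{\lambda_n}u$. By Lemma 2.1(iii) this sequence is bounded, so it is an approximate zero sequence. Pass to a subsequence with $x_n\rightharpoonup z$ and $\|x_n-z\|\to R$. Lemmas 2.2 and 2.1(ii) give $z\in S$.

Take $p\in S$, $L>1$ and $\sigma\in(0,1)$. For large $n$, (2.1) with $c=\sigma\lambda_n$ gives

$$\|x_n-p\|^2\le L^2\|x_n-p+\sigma(u-x_n)\|^2.$$

Let $n\to\infty$ and then $L\downarrow1$. Divide by $\sigma$ and let $\sigma\downarrow0$. The result is

$$R^2+\langle z-p,z-u\rangle\le0.$$

The choice $p=z$ gives $R=0$. For general $p$ we get $\|u-p\|^2\ge\|u-z\|^2+\|z-p\|^2$. Thus $z$ is the unique nearest point, and the whole curve converges to it. □

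For $1<L(T)<2$, the following estimate takes the place of the demiclosedness principle.

**LEMMA 3.2.** *Let $\max\{L(T),1\}<L<2$ and $\gamma=(2-L)/3$. If an approximate zero sequence satisfies $x_n\rightharpoonup z$ and $\|x_n-z\|\to R$, then*

$$r(z)\le\sqrt{1-\gamma^2}\,R.$$

*Proof.* The case $R=0$ is clear. Replacing $T$ by $R^{-1}T(z+R\,\cdot)$, which does not change $L(T)$, we may assume $z=0$ and $R=1$. Suppose the conclusion is false. Then there is $\varepsilon>0$ such that

$$(x,y)\in G(T),\ \|y\|\le\varepsilon\quad\Longrightarrow\quad\|x\|^2\ge1-\gamma^2.\tag{3.1}$$

Let $c_0$ be as in (2.1) for $\rho=10$. Put

$$k=\frac{2-L}{2},\qquad\tau=\sqrt{1-k^2}>\frac45,\qquad\Lambda=\frac{\max\{c_0,3/\varepsilon\}}{k}.$$

Write $e=e_n=x_n/\|x_n\|$. For $0\le s\le\tau$ define

$$\kappa(s)=1-s^2,\qquad\lambda(s)=\Lambda\sqrt{\kappa(s)},\qquad p(s)=J_{\lambda(s)}(se),\qquad q(s)=\frac{se-p(s)}{\lambda(s)}.$$

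Then $q(s)\in Tp(s)$ and $\lambda(s)\ge\max\{c_0,3/\varepsilon\}$.

Comparing $(p(s),q(s))$ with $(x_n,y_n)$ in (2.1) gives $\|p(s)-e\|\le L(1-s)+o(1)$ as $n\to\infty$, uniformly in $s$. Hence, for all large $n$,

$$\|p(s)-e\|\le2(1-s),\qquad0\le s\le\tau.\tag{3.2}$$

Fix such an $n$. Then $\|p(s)\|\le3$ and $\|se-p(s)\|\le3$. In particular $\|q(s)\|\le\varepsilon$, and (3.1) gives

$$\|p(s)\|^2\ge1-\gamma^2.\tag{3.3}$$

We next derive a differential inequality for $p$. For $s'$ near $s$, let $\Delta p=p(s')-p(s)$ and

$$h=\Delta p+\lambda(s)\big(q(s')-q(s)\big)=(s'-s)e-\big(\lambda(s')-\lambda(s)\big)q(s').$$

If $\lambda(s)/\lambda(s')\le7/6$ and $\lambda(s)\le c\le2\lambda(s)$, then $p(s)+cq(s)$ and $p(s')+cq(s')$ lie in $10B$. So (2.1) applies for these values of $c$.

The choice $c=\lambda(s)$ gives $\|\Delta p\|\le L\|h\|$. Thus $p$ is Lipschitz, hence differentiable almost everywhere, and $q$ is continuous. The choice $c=(1+1/L)\lambda(s)$ gives $\|\Delta p\|\le\|(L+1)h-\Delta p\|$, that is,

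$$2\langle\Delta p,h\rangle\le(L+1)\|h\|^2.$$

Since $\lambda'/\lambda=-s/\kappa$, the quotient $h/(s'-s)$ tends to $(e-sp)/\kappa$ as $s'\to s$. Therefore

$$2\langle p',e-sp\rangle\le\frac{L+1}{\kappa}\|e-sp\|^2\quad\text{a.e.}\tag{3.4}$$

Now introduce

$$f(s)=2\langle p(s),e\rangle-s\|p(s)\|^2-2s+s^3.$$

Direct expansion shows that

$$\|e-sp\|^2=\kappa^2-sf,\qquad f'=2\langle p',e-sp\rangle+1-\|p\|^2-3\kappa.$$

So (3.3) and (3.4) yield

$$f'+\frac{(L+1)s}{\kappa}f\le\gamma^2-(2-L)\kappa.\tag{3.5}$$

Put $M=(L+1)/2\in(1,3/2)$. Then $(\kappa^{-M}f)'\le\gamma^2\kappa^{-3/2}-(2-L)$. Integrating over $[0,\tau]$, we get

$$k^{-2M}f(\tau)\le f(0)+\tau\Big(\frac{\gamma^2}{k}-(2-L)\Big).\tag{3.6}$$

For a lower bound, use the identity

$$f=(1-s)(\|p\|^2-1)+(1-s)^2(2+s)-\|p-e\|^2.$$

By (3.2) and (3.3), $f(\tau)\ge-(1-\tau)\gamma^2-2(1-\tau)^2$. Since $1-\tau=k^2/(1+\tau)$, $k^{-2M}\le k^{-3}$ and $\tau>4/5$, it follows that

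$$k^{-2M}f(\tau)\ge-\frac{\gamma^2}{k(1+\tau)}-\frac{2k}{(1+\tau)^2}\ge-\tau\Big(\frac{\gamma^2}{k}+k\Big).\tag{3.7}$$

Combining (3.6) and (3.7), we obtain

$$2-L\le\frac{2\gamma^2}{k}+k+\frac{f(0)}{\tau}=\frac{17}{18}(2-L)+\frac2\tau\langle J_\Lambda0,e_n\rangle.$$

Here $\Lambda$ does not depend on $n$, and $e_n\rightharpoonup0$. Letting $n\to\infty$ gives a contradiction. □

We can now prove (B) in a quantitative form. As usual, $\operatorname{dist}(u,\emptyset)=\infty$.

**THEOREM 3.3.** *Assume $L(T)<2$, and put $L=\max\{L(T),1\}$. Then for every $u\in H$,*

$$\frac{2-L}{3}\operatorname{dist}(u,S)\le\liminf_{t\to0}\|v_t-u\|\le\limsup_{t\to0}\|v_t-u\|\le(1+L)\operatorname{dist}(u,S).$$

*In particular, $T$ has a zero if and only if $v_t$ remains bounded as $t\to0$.*

*Proof.* Take $L'\in(L,2)$, and put $\gamma=(2-L')/3$ and $\theta=\sqrt{1-\gamma^2}$. By Lemma 2.1(iii), and by letting $L'\downarrow L$ afterwards, it suffices to prove $\gamma\operatorname{dist}(u,S)\le r(u)$. We may assume $r(u)<\infty$.

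We construct a sequence of anchors, starting from $u_0=u$. Given $u_j$, choose a weakly convergent approximate zero sequence with $\|x_n-u_j\|\to r(u_j)$, and let $u_{j+1}$ be its weak limit. Then $\|x_n-u_{j+1}\|\to R_j$, where

$$R_j^2+\|u_{j+1}-u_j\|^2=r(u_j)^2.$$

Lemma 3.2 gives $r(u_{j+1})\le\theta R_j\le\theta r(u_j)$. By the Cauchy–Schwarz inequality,

$$\gamma\|u_{j+1}-u_j\|+r(u_{j+1})\le\gamma\|u_{j+1}-u_j\|+\theta R_j\le r(u_j).$$

Summing over $j$ shows that $u_j$ converges strongly to a point $z$ with $\gamma\|z-u\|\le r(u)$. Since $r(u_j)\to0$, we have $r(z)=0$. By Lemma 2.1(ii), $z\in S$. □

**COROLLARY 3.4.** *Let $F:H\to H$ be Lipschitz and satisfy* (1.4) *with $0\le\delta<\sqrt3/2$. If $F$ is coercive, in the sense that $\|Fx\|\to\infty$ as $\|x\|\to\infty$, then $F$ is surjective.*

*Proof.* Fix $w\in H$, and let $T=F-w$ and $L=(1-\delta^2)^{-1/2}<2$. Completing the square in (1.4) gives

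$$\max\{\|x-y\|,\ c\|Tx-Ty\|\}\le L\|x-y+c(Tx-Ty)\|,\qquad c\ge0.\tag{3.8}$$

Thus $J_c$ is single-valued and $L$-Lipschitz on its domain.

Suppose $J_c$ is everywhere defined, $\eta>0$ and $\eta L\operatorname{Lip}(F)<1$. Then $x=J_c(u-\eta Tx)$ is solvable for every $u$ by the contraction principle, so $J_{c+\eta}$ is everywhere defined too. Starting from $c=0$, we reach every $c>0$.

Finally, (3.8) with $x=J_c0$ and $y=0$ gives $\|TJ_c0-T0\|\le L\|T0\|$. By coercivity, $J_c0$ is bounded in $c$. Theorem 3.3 provides a zero of $T$. □

## 4. Optimality of the Constants

The constant $1$ in Theorem 3.1 cannot be increased, even in the plane.

**EXAMPLE 4.1.** Given $\varepsilon>0$, let $g(\eta)=\frac\varepsilon2\eta\sin\log|\eta|$, with $g(0)=0$. This function is $\varepsilon$-Lipschitz. The operator $T(\xi,\eta)=(g(\eta),\eta)$ has zero set $\mathbb R\times\{0\}$, and its resolvents

$$J_c(\xi,\eta)=\Big(\xi-cg\Big(\frac{\eta}{1+c}\Big),\ \frac{\eta}{1+c}\Big)$$

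are $(1+\varepsilon)$-Lipschitz. For $u=(0,1)$, the first coordinate of $J_cu$ is $\frac{\varepsilon c}{2(1+c)}\sin\log(1+c)$, which has no limit as $c\to\infty$.

The iteration (1.1) diverges as well. With $x^0=u$, $c_k=1$, $t_k=1/(k+2)$ and $e^k=0$, induction gives

$$x^k=\frac1{k+1}\Big(\frac\varepsilon2\sum_{j=1}^{k+1}\sin\log j,\ 1\Big).$$

The first coordinate equals $\frac\varepsilon4(\sin\log k-\cos\log k)+o(1)$.

We turn to the constant $2$. Let $H=\ell^2(\mathcal W)$, where $\mathcal W$ is the set of finite words in the letters $0,1,2$. Let $e_\emptyset$ be the basis vector of the empty word, and let $U_i$ be the isometry that prefixes the letter $i$. With $K=\mathbb Re_\emptyset\oplus U_1H\oplus U_2H$, we have the orthogonal decompositions

$$H=K\oplus U_0H=\bigoplus_{j\ge0}U_0^jK.$$

Our building block is a twisted version of Baillon's map [1].

**LEMMA 4.2.** *For $a\in B$, write $\kappa=1-\|a\|^2$, and define*

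$$\Phi(a)=\kappa^{3/2}e_\emptyset+\Big(1+\frac\kappa2\Big)U_1a+\frac{\sqrt3}2\kappa\,U_2a,\qquad Q=U_1^*-\frac1{\sqrt3}U_2^*.$$

*Then $\|\Phi(a)\|=1$, $Q\Phi(a)=a$, and $\Phi(a)=U_1a$ when $\|a\|=1$. Moreover $\|Q\|=2/\sqrt3$, and $\Phi$ is $\sqrt3$-Lipschitz.*

*Proof.* We have $\|\Phi(a)\|^2=\kappa^3+(1+\kappa+\kappa^2)(1-\kappa)=1$. For $\|a\|<1$, differentiation gives

$$\|\Phi'(a)h\|^2=(1+\kappa+\kappa^2)\|h\|^2+(2+\kappa)\langle a,h\rangle^2\le3\|h\|^2,$$

because $\langle a,h\rangle^2\le(1-\kappa)\|h\|^2$. The other assertions are immediate. □

For a map $P$, put $N_P(x)=\{y:P(x+y)=x\}$. We call $P$ *sunny* if every $N_P(x)$ is invariant under multiplication by positive scalars. In that case, every resolvent of the operator $N_P$ equals $P$.

We shall construct sunny $2$-Lipschitz maps $\Pi_n$ into the unit sphere whose values tend weakly to zero. We then join the operators $N_{\Pi_n}$ at successively smaller scales of $\|y\|$.

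**THEOREM 4.3.** *For every $\varepsilon>0$ there is an operator $T$ in $\ell^2$ with the following properties.*

(i) *For every $c>0$, $J_c$ is single-valued, everywhere defined and $(2+\varepsilon)$-Lipschitz.*

(ii) *$L(T)=2$.*

(iii) *The domain of $T$ lies in the unit sphere, so every regularization curve is bounded.*

(iv) *$T$ has no zero.*

*Proof. Step 1: the maps $\Pi_n$.* Let $P_B$ be the metric projection onto $B$. By Lemma 4.2, the map $\Theta=\Phi\circ P_B\circ Q:K\to K$ is $2$-Lipschitz and takes unit values. It is sunny, since $N_\Theta$ is empty off $\Phi(B)$ and

$$N_\Theta(\Phi(a))=\{y\in K:Qy\in N_B(a)\}.$$

Fix an integer $m\ge100$. For $n,j\ge0$, put

$$\alpha_n=(n+m)^{-1/2},\qquad\beta_n=\sqrt{1-\alpha_n^2},\qquad\omega_{n,j}=\alpha_{n+j}\prod_{i=0}^{j-1}\beta_{n+i}.$$

Since $\sum\alpha_n^2=\infty$, we have $\sum_j\omega_{n,j}^2=1$. Define

$$P_n\Big(\sum_jU_0^jk_j\Big)=\sum_j\omega_{n,j}\,U_0^j\,\Theta(k_j/\omega_{n,j}),\qquad k_j\in K.$$

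Each $P_n$ is sunny and $2$-Lipschitz, takes unit values, and satisfies

$$P_n(k+U_0z)=\alpha_n\Theta(k/\alpha_n)+\beta_nU_0P_{n+1}(z/\beta_n),\qquad k\in K,\ z\in H.\tag{4.1}$$

Consider the isometries $W_n=\beta_nU_0+\alpha_nU_1$ and $G_n=W_0\cdots W_{n-1}$, with $G_0=I$. Set $\Pi_n=G_nP_nG_n^*$. These maps are again sunny and $2$-Lipschitz, and

$$y\in N_{\Pi_n}(x)\iff x=G_nz\ \text{ for some $z$ with }\ G_n^*y\in N_{P_n}(z).\tag{4.2}$$

The unit vector $\Pi_nu$ is supported on words of length at least $n$. Hence $\Pi_nu\rightharpoonup0$, and

$$\|u-\Pi_nu\|^2\to1+\|u\|^2.\tag{4.3}$$

*Step 2: passing from $\Pi_n$ to $\Pi_{n+1}$.* Let $\rho_0=1$ and $\rho_{n+1}=\alpha_n\rho_n/3$. For $\rho>0$, define

$$\chi_\rho(y)=\min\{\|y\|,(\rho-\|y\|)_+\}\,\frac y{\|y\|},\qquad\chi_\rho(0)=0.$$

This map is nonexpansive, because its radial profile is $1$-Lipschitz and lies between $0$ and $\|y\|$. It is the identity for $\|y\|\le\rho/2$ and vanishes for $\|y\|\ge\rho$. Also, $c\chi_\rho(y)=\chi_{c\rho}(cy)$.

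In this step and the next, fix $n$ and write $\alpha=\alpha_n$, $\beta=\beta_n$. For any vector $y$, write $G_n^*y=y'+U_0y''$ with $y'\in K$.

Declare that $y\in T_nx$ if there are $a\in B$ and a unit vector $b$ such that

$$x=G_n\big(\alpha\Phi(a)+\beta U_0b\big),\tag{4.4}$$

$$Qy'\in N_B(a)+\alpha(\rho_n-\|y\|)_+\operatorname{Sgn}(a-b),\tag{4.5}$$

$$y''+\frac\alpha\beta U_1^*\big(\chi_{\rho_n}(y)\big)'\in N_{P_{n+1}}(b).\tag{4.6}$$

We claim that

$$y\in T_nx\iff\begin{cases}y\in N_{\Pi_n}(x)&\text{if }\|y\|\ge\rho_n,\\ y\in N_{\Pi_{n+1}}(x)&\text{if }\|y\|\le\rho_{n+1}.\end{cases}\tag{4.7}$$

In the first case both cutoff terms vanish, and the claim follows from (4.1) and (4.2).

In the second case,

$$\|Qy'\|\le\frac{2\alpha\rho_n}{3\sqrt3}<\frac{\alpha\rho_n}2\le\alpha(\rho_n-\|y\|).$$

Thus (4.5) holds when $a=b$. Conversely, taking the inner product of (4.5) with $a-b$ forces $a=b$. Now $\Phi(b)=U_1b$, so (4.4) reads $x=G_{n+1}b$. The left side of (4.6) equals

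$$\beta^{-1}(\beta y''+\alpha U_1^*y')=\beta^{-1}G_{n+1}^*y.$$

The claim again follows from (4.2).

*Step 3: the resolvents of $T_n$.* Fix $c>0$. For $u,d\in H$, define successively

$$b=P_{n+1}\Big(\frac{u''}\beta+\frac\alpha{\beta^2}U_1^*\big(\chi_{c\rho_n}(d)\big)'\Big),\qquad a=\pi\Big(\frac{Qu'}\alpha,\ b,\ (c\rho_n-\|d\|)_+\Big),$$

$$\Psi(u,d)=G_n\big(\alpha\Phi(a)+\beta U_0b\big).$$

If $x$ has the form (4.4) and $d=cy=u-x$, then $cy'=u'-\alpha\Phi(a)$ and $cy''=u''-\beta b$. Multiplying (4.5) by $c/\alpha$ and (4.6) by $c/\beta$ turns them into the displayed formulas for $a$ and $b$. Consequently,

$$u\in x+cT_nx\iff x=\Psi(u,u-x).\tag{4.8}$$

We estimate the increments of $\Psi$ using Lemmas 2.3 and 4.2 and the bound $\alpha\le1/10$. When only $d$ changes,

$$\|\Delta b\|\le2\alpha\beta^{-2}\|\Delta d\|,\qquad\|\Delta a\|\le\|\Delta b\|+\|\Delta d\|.$$

Hence

$$\|\Delta\Psi\|\le\sqrt3\,\alpha\|\Delta a\|+\beta\|\Delta b\|\le5\alpha\|\Delta d\|.$$

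When only $u$ changes,

$$\beta\|\Delta b\|\le2\|\Delta u''\|,\qquad\alpha\|\Delta\Phi(a)\|\le2\|\Delta u'\|+\sqrt3\,\alpha\|\Delta b\|\le2\|\Delta u'\|+4\alpha\|\Delta u''\|.$$

Since $K\perp U_0H$, this gives $\|\Delta\Psi\|\le(2+4\alpha)\|\Delta u\|$.

By the contraction principle, (4.8) has exactly one solution for each $u$. The same estimates show that $J_c^{T_n}$ is Lipschitz with constant at most

$$L_n=\frac{2+9\alpha_n}{1-5\alpha_n}.$$

The numbers $L_n$ decrease to $2$. We choose $m$ so large that $L_0\le2+\varepsilon$.

*Step 4: the operator $T$.* Let $I_0=[\rho_1,\infty)$, and let $I_n=[\rho_{n+1},\rho_n]$ for $n\ge1$. Define

$$G(T)=\bigcup_{n\ge0}\{(x,y)\in G(T_n):\|y\|\in I_n\}.$$

Property (iii) follows from (4.4), and (iv) holds because no $I_n$ contains $0$. It remains to identify the resolvents.

Fix $c>0$, and put

$$\sigma_n(u)=\frac{\|u-J_c^{T_n}u\|}{c},\qquad\ell_n(u)=\frac{\|u-\Pi_nu\|}{c},\qquad\Omega_n=\{u:\sigma_n(u)\in I_n\}.$$

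The sets $\Omega_n$ are closed, and the values of $J_c^T$ at $u$ are precisely the points $J_c^{T_n}u$ for which $u\in\Omega_n$. From (4.7) and the uniqueness in Step 3 we obtain two facts.

(a) $\sigma_n(u)\ge\rho_n$ if and only if $\ell_n(u)\ge\rho_n$, and then $J_c^{T_n}u=\Pi_nu$.

(b) $\sigma_n(u)\le\rho_{n+1}$ if and only if $\ell_{n+1}(u)\le\rho_{n+1}$, and then $J_c^{T_n}u=\Pi_{n+1}u$.

It follows that

$$\Omega_n=\{u:\ell_n(u)\le\rho_n,\ \ell_{n+1}(u)\ge\rho_{n+1}\},$$

with the first condition omitted when $n=0$. It also follows that

$$\ell_n(u)\ge\rho_n\quad\Longrightarrow\quad\ell_{n+1}(u)>\rho_{n+1}.\tag{4.9}$$

By (4.3), each $u$ has a first index $N\ge1$ with $\ell_N(u)\ge\rho_N$. Then $u\in\Omega_{N-1}$. By (4.9), the only other set that can contain $u$ is $\Omega_N$. This happens only if $\ell_N(u)=\rho_N$, and then (a) and (b) show that both candidate values equal $\Pi_Nu$. Thus $J_c^T$ is single-valued and everywhere defined.

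The inequality $\ell_{N+1}>\rho_{N+1}$ persists near $u$. So, by (4.9), some neighbourhood of $u$ meets only $\Omega_0,\dots,\Omega_N$. These sets are closed, so every $\tilde u$ sufficiently near $u$ shares some $\Omega_n$ with $u$, and then

$$\|J_c^T\tilde u-J_c^Tu\|\le L_n\|\tilde u-u\|.$$

Applying this along segments, we find that $J_c^T$ is $L_j$-Lipschitz on every convex set that misses $\Omega_0,\dots,\Omega_{j-1}$. The case $j=0$ gives (i).

On $\rho B$ we have $\ell_n\le(\rho+1)/c$ for every $n$. Hence $\rho B$ misses $\Omega_0,\dots,\Omega_{j-1}$ once $c>(\rho+1)/\rho_j$. Letting $j\to\infty$ gives $L(T)\le2$. Theorem 3.3, together with (iii) and (iv), rules out $L(T)<2$. This proves (ii). □

**COROLLARY 4.4.** *For every $\delta\in(\sqrt3/2,1)$ there is a Lipschitz map $F:\ell^2\to\ell^2$ that satisfies* (1.4)*, has $\|Fx-x\|=1$ for all $x$, and has no zero. In particular, $F$ is coercive but not surjective.*

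*Proof.* Let $L=(1-\delta^2)^{-1/2}>2$. Take $T$ from Theorem 4.3 with $2+\varepsilon=L$, and put $F=I-J_1$. Then $F$ is Lipschitz, has no zero, and satisfies $\|Fx-x\|=1$.

Let $a=J_1x-J_1y$ and $b=Fx-Fy$. Since $Fx\in TJ_1x$, property (i) gives $\|a\|\le L\|a+cb\|$ for all $c>0$. Minimizing over $c$ yields $\langle a,b\rangle\ge-\delta\|a\|\|b\|$. The inequality (1.4) is trivial if one of $a$, $b$, $a+b$ vanishes. Otherwise it follows because the angle between $b$ and $a+b=x-y$ is at most the angle between $b$ and $a$. □

*Remark 4.5.* The two halves of the argument meet in (3.5). For a unit vector $a$, take $e=U_1a$ and $p(s)=\Phi(sa)$. Then $\|p\|\equiv1$ and $f\equiv0$, so (3.5) is an equality with $L=2$ and $\gamma=0$. The map $\Phi$ is therefore built from extremal curves of the existence proof.

Theorems 3.3 and 4.3 decide (B) for every bound on $L(T)$. They do not decide the case in which all resolvents are globally $2$-Lipschitz, which includes the endpoint $\delta=\sqrt3/2$ of Corollary 3.4. Also, the anchors in the proof of Theorem 3.3 are weak limits, so that proof does not supply an implementable replacement for (1.1) when $1<L(T)<2$.
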